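# PERFECT SAMPLING USING PAIRWISE COUPLINGS

Claude

*Autonomous unpublished manuscript*

Coupling from the past needs a coupling of all starting states and a device, such as a bounding chain, that recognizes when they have all met. We show that a coupling of two copies suffices, given a bound on its meeting time and a warm start. Consider a reversible chain on a general state space. Suppose that for a known $T$, two copies started anywhere can be made to agree at time $T$ with probability at least $15/16$, and that either copy can be simulated given the other. Suppose also that from one known state the chain is within $\chi^2$ distance 1 of stationarity at time $T$. Then an exact stationary draw can be generated in $O(T)$ expected steps. For local chains on $n$ coordinates that contract Hamming distance at rate $\Omega(1/n)$ and satisfy a polynomial growth condition, the warm start comes for free and the cost is $O(n\log^2 n)$ steps. We apply this to proper colorings with more than $11\Delta/6$ colors, to discrete or continuous spins with bounded interactions under Dobrushin's condition, and to a fixed number of hard spheres at low density. In a black box model, neither the coupling nor the warm start can be dropped.

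## 1. Introduction

Many bounds on mixing times come from coupling two copies of a chain. Such a bound gives approximate samples. To obtain exact samples from coupling from the past [24] or from Fill's algorithm [10, 11], much more is required: all starting states must be coupled at once, and the user must be able to tell when they have coalesced.

Huber [16] showed how bounding chains can do this for several chains that are not monotone. Each chain needs its own construction, however, and the result can be much weaker than the pairwise coupling suggests. For $k$-colorings of a graph of maximum degree $\Delta$, pairwise couplings succeed when $k>2\Delta$ [21] and even when $k>11\Delta/6$ [25], while [16] needs $k\ge\Delta(\Delta+2)$. Later bounding chains reached roughly $3\Delta$ [4], $8\Delta/3$ [20] and $5\Delta/2$ [7]. The last of these papers also shows that $5\Delta/2$ is a barrier for a natural class of bounding chains.

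Is there a general way to turn a pairwise coupling into a perfect sampler of the same speed? The closest general result is that of Göbel, Liu, Manurangsi and Pappik [14]. For a chain on a finite set $\Omega$ with uniform mixing time $T$, they sample exactly in expected time $O(T\log|\Omega|)$ by occasionally carrying out a brute force computation. For a model on $n$ sites the factor $\log|\Omega|$ is typically of order $n$. Pairwise couplings are known to give unbiased estimators [13, 19], but these correspond to signed measures and do not give draws. Regenerative samplers [3, 12] require a minorization condition. Recursive local samplers [1, 6, 9] can be very fast, but they rely on the spatial structure of a spin system.

Our main result (Theorem 1) gives a general conversion. It applies to any chain that can be simulated forward and backward, on a finite or continuous space, and it needs two things:

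- a pairwise coupling, with a known bound on its meeting time from all starting pairs, in which either copy can be simulated given the other;
- a way to draw from some distribution that is warm with respect to the target, in a weak sense.

The density of the warm distribution is never evaluated, so the chain itself may supply it. In that case, exact sampling costs a constant times the larger of the coupling time and the $L^2$ mixing time.

For local chains that contract Hamming distance and meet a growth condition, we show that the coupling also supplies the warm start (Theorem 2). Thus a path coupling argument [5] of the usual kind becomes a perfect sampler, with one extra logarithm in the number of steps. Sections 5–7 give examples, and Section 8 shows that both ingredients are needed.

One feature of bounding chains is lost. They remain correct when nothing has been proved about the chain, whereas our algorithm is correct only if the bounds given to it are valid.

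## 2. Couplings and warm starts

Let $\mathbf K$ be a Markov kernel on a standard Borel space $\Omega$, with stationary distribution $\pi$. Let $\mathbf K^*$ be its time reversal, so that
$$\pi(dx)\mathbf K(x,dy)=\pi(dy)\mathbf K^*(y,dx).$$
We assume that both kernels can be simulated. For a reversible chain they coincide. Write $\mathbf P_x$ for the law of a path $\omega=(\omega_0,\dots,\omega_T)$ started at $x$, and $\mathbf P_\pi$ for the law of a stationary path. Algorithms may use real arithmetic and uniform draws from $[0,1]$.

DEFINITION 1. A *two-way coupling of length $T$* is a pair of kernels $F,F'$ that can be simulated and that satisfy, for all $x,z\in\Omega$,
$$\mathbf P_x(d\omega)\,F(\omega,z;d\omega')=\mathbf P_z(d\omega')\,F'(\omega',x;d\omega).\tag{1}$$
It has *error $q$* if the joint law (1) gives the event $\{\omega_T\ne\omega'_T\}$ probability at most $q$ for all $x,z$.

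Thus $F$ and $F'$ are the two conditional laws of an ordinary coupling. Drawing from $F(\omega,z;\cdot)$ will be called *following $\omega$ from $z$*. We charge $T$ steps for each use of $F$ or $F'$.

The usual example comes from iterating a coupling of one step. It is then enough to be able to draw the next state of either copy, given both current states and the next state of the other copy. Doing this at each time produces $F$ and $F'$. We call such a one-step coupling two-way as well.

DEFINITION 2. For an integer $m\ge1$ and a real $W\ge 1$, a distribution $\nu$ is *$(m,W)$-warm* if
$$\nu(f)^m\le W\pi(f)\qquad\text{for all measurable }f:\Omega\to[0,1].$$

The case $m=1$ is the familiar condition $\nu\le W\pi$. For $m\ge2$, Hölder's inequality shows that any $\nu$ with a density in $L^{m/(m-1)}(\pi)$ is warm, with $W$ the $m$th power of the norm. Every warm distribution is absolutely continuous with respect to $\pi$.

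THEOREM 1. *Suppose we are given $T$, $m$ and $W$, a two-way coupling of length $T$ and error $1/(8m)$, and a sampler for an $(m,W)$-warm distribution $\nu$. Then there is an algorithm that halts with probability 1 and whose output has distribution exactly $\pi$. In expectation it uses $O(m)$ draws from $\nu$ and*
$$O\big((m+\log W)\,T\big)$$
*steps. The implied constants are absolute.*

COROLLARY 1. *Suppose we are given a two-way coupling of length $T$ and error $1/16$, and a state $x_0$ with $\chi^2(\mathbf K^T(x_0,\cdot)\,\|\,\pi)\le1$. Then $\pi$ can be sampled exactly in $O(T)$ expected steps.*

PROOF. By the Cauchy–Schwarz inequality, $\mathbf K^T(x_0,\cdot)$ is $(2,2)$-warm. □

## 3. The perfect sampler

As in [14], the algorithm mixes a cheap approximate draw with a rare correction. To correct a draw one must know something about its density, and the density of a chain after many steps is normally out of reach.

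We get around this by running the chain backward, as Fill does [10], and then checking that just $2m$ other paths meet the resulting path. This does not certify coalescence, and the accepted state does not have law $\pi$. But the same experiment, with the roles of the two copies exchanged, gives a coin whose bias is proportional to the density of the accepted state. A coupled difference in the style of [13] then estimates the error without bias, and the correction cancels it.

We use one outside result, due to Nacu and Peres [23] (see [17] for explicit constants).

**Doubling.** *There is an algorithm that, given independent flips of a coin of unknown bias $p\in[0,1/3]$, returns a flip of bias $2p$. The expected number of flips it uses is bounded by an absolute constant.*

To begin, replace $\nu$ by $\nu\mathbf K^T$, at a cost of $T$ steps per draw. Applying Definition 2 to $\mathbf K^Tf$ shows that the new $\nu$ is still $(m,W)$-warm. The coupling inequality gives $\|\nu-\pi\|_{\rm TV}\le1/8$.

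Let $c(\omega,z)$ be the probability that following $\omega$ from $z$ ends at $\omega_T$. Set
$$a(\omega)=\Big(\int c(\omega,z)\,\nu(dz)\Big)^m,\qquad b(\omega)=\int c(\omega,z)\,\pi(dz).$$
Warmness gives, for every path,
$$a(\omega)\le W\,b(\omega).\tag{2}$$
We can flip a coin of bias $a(\omega)$ by following $\omega$ from $m$ independent draws from $\nu$. A coin of bias $b(\omega)$ needs one draw from $\pi$.

A *backward path* is obtained by drawing $\omega_T$ from $\nu$, and then $\omega_{t-1}$ from $\mathbf K^*(\omega_t,\cdot)$ for $t=T,\dots,1$. With $u=d\nu/d\pi$, its law is
$$\mathbf R(d\omega)=u(\omega_T)\,\mathbf P_\pi(d\omega).$$
Taking $0/0=0$, define
$$h(x)=\int\mathbf R(d\omega')\int F'(\omega',x;d\omega)\,\mathbb 1\{\omega_T=\omega'_T\}\,\frac{a(\omega)^2}{b(\omega)}.\tag{3}$$
By (2), $0\le h\le W$.

LEMMA 1. *Draw a backward path $\omega$ and accept it with probability $a(\omega)^2$. Then*
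$$P(\text{accept},\ \omega_0\in dx)=h(x)\,\pi(dx),$$
*and the acceptance probability $\pi(h)$ is at least $5/8$.*

PROOF. Integrating (1) against $\pi(dx)\pi(dz)$ gives
$$\mathbf P_\pi(d\omega)\int\pi(dz)F(\omega,z;d\omega')=\mathbf P_\pi(d\omega')\int\pi(dx)F'(\omega',x;d\omega).$$
For $f\ge0$, integrate the function
$$f(\omega_0)\,u(\omega_T)\,\mathbb 1\{\omega_T=\omega'_T\}\,a(\omega)^2/b(\omega)$$
against both sides.

On the left, the indicator integrates to $b(\omega)$. Since $a=0$ wherever $b=0$, the result is $\int f(\omega_0)a(\omega)^2\,\mathbf R(d\omega)$.

On the right, $\omega_0=x$, and the indicator lets us replace $u(\omega_T)$ by $u(\omega'_T)$. The result is $\pi(fh)$. This proves the first claim.

For the second, the error bound says that $1-\int c(\omega,z)\nu(dz)$ has mean at most $1/(8m)$ under $\mathbf P_\pi$. Hence $a^2$ has mean at least $1-2m/(8m)=3/4$ under $\mathbf P_\pi$. Finally, $\|\mathbf R-\mathbf P_\pi\|_{\rm TV}=\|\nu-\pi\|_{\rm TV}\le1/8$. □

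In the next two lemmas we allow ourselves independent exact draws from $\pi$. They will later be supplied by recursion.

LEMMA 2. *For any $x$, a coin of bias $h(x)/(2W)$ can be flipped using, in expectation, $O(W)$ draws from $\pi$, $O(mW)$ draws from $\nu$ and $O(mWT)$ steps.*

PROOF. Draw $\omega'$ and $\omega$ as in (3), and return tails if their endpoints differ. Otherwise flip a coin of bias $a=a(\omega)$, and return tails if it shows tails. If we get this far, then $a>0$ and so $b=b(\omega)>0$. It remains to flip a coin of bias
$$s=\frac{a}{2Wb}\le\frac12 .$$

We use a Bernoulli race [8]. Choose with equal probability between a coin of bias $a/(2W)$ and a coin of bias $b$, flip the chosen coin, and repeat until a head appears. This takes at most $2/b$ flips in expectation. The head comes from the first coin with probability $p=s/(1+s)\le1/3$.

By doubling, $O(1)$ expected races give a coin of bias $2p$. Draw $G$ with $P(G=i)=2^{-i}$ for $i\ge1$, and return heads if $G$ flips of this last coin are all heads. The probability of heads is
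$$\sum_{i\ge1}2^{-i}(2p)^i=\frac p{1-p}=s.$$

The races use $O(1/b)$ flips in expectation. Given $\omega$, they are reached with probability at most $a$. By (2), the expected total is $O(W)$ flips. Each flip costs $O(mT)$ steps and at most $m$ draws from $\nu$ or one draw from $\pi$. □

LEMMA 3. *For any $y\in\Omega$ and $\ell\ge1$, we can generate $\xi\in\{-1,0,1\}$ with*
$$E[\xi]=\frac{2^\ell}{2W}\Big(\mathbf K^{\ell T}h(y)-\nu(\mathbf K^{\ell T}h)\Big).$$
*The expected cost is of the same order as in Lemma 2, uniformly in $y$ and $\ell$.*

PROOF. Let $p(x,z)\le1/8$ be the probability that the coupling from $(x,z)$ ends in two different states. One run of the coupling flips a coin of this bias. Start with $x=y$ and $z\sim\nu$, and carry out the following stage $\ell$ times.

> Use doubling to flip a coin of bias $2p(x,z)$. On tails, stop and return 0. On heads, make fresh runs of the coupling from $(x,z)$ until one ends in two different states, and let these be the new $(x,z)$.

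If all stages are survived, use Lemma 2 to flip a $\{0,1\}$-valued coin at $x$ and another at $z$. Return the first minus the second.

One stage moves the pair according to the substochastic kernel
$$2\,P\big((\omega_T,\omega'_T)\in\cdot\,,\ \omega_T\ne\omega'_T\big).$$
For bounded $f$, the function $f(x)-f(z)$ vanishes when $x=z$. So this kernel maps it to $2(\mathbf K^Tf(x)-\mathbf K^Tf(z))$. Applying this $\ell$ times with $f=h/(2W)$ gives the stated mean.

A stage uses $O(1)$ expected runs for the doubling. If $p=p(x,z)>0$, it uses a further $2p\cdot(1/p)=2$ expected runs. Stage $i$ is reached with probability at most $4^{1-i}$, so all the stages together use $O(T)$ expected steps. □

Let $C_0\ge1$ be an absolute constant such that one plus the expected number of draws from $\pi$ in Lemma 3 is at most $C_0W$. Set
$$\varepsilon=\frac1{5C_0W},\qquad \ell=\Big\lceil\log_2\frac{4W}{\varepsilon}\Big\rceil,\qquad \beta=\frac{2W(1-\varepsilon)}{\varepsilon\,2^\ell}\le\frac12 .$$

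> *Perfect sampler from a pairwise coupling*
>
> **Repeat** the following round until a state is output.
>
> 1. **Choose** Case I with probability $1-\varepsilon$, and Case II otherwise.
> 2. **Case I:** Draw a backward path $\omega$.
> 3. &emsp;Follow $\omega$ independently from $2m$ independent draws from $\nu$.
> 4. &emsp;**If** all $2m$ paths end at $\omega_T$, run $\mathbf K^*$ for $\ell T$ steps from $\omega_0$ and **output** the final state.
> 5. **Case II:** Obtain $y$ by calling this algorithm recursively.
> 6. &emsp;Generate $\xi$ as in Lemma 3, using recursive calls for all draws from $\pi$.
> 7. &emsp;**Output** $y$ with probability $1/2-\beta\xi$.

PROOF OF THEOREM 1. Suppose first that the recursive calls are answered by an oracle for $\pi$. By Lemma 1 and the definition of $\mathbf K^*$, the output of Case I has subprobability density $g=\mathbf K^{\ell T}h$ with respect to $\pi$. By Lemma 3, the output of one round therefore has density
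$$(1-\varepsilon)g(y)+\varepsilon\Big[\frac12-\frac{1-\varepsilon}{\varepsilon}\big(g(y)-\nu(g)\big)\Big]=\frac\varepsilon2+(1-\varepsilon)\nu(g).$$
This does not depend on $y$, so the output has law $\pi$.

A round succeeds with probability at least $(1-\varepsilon)\cdot 5/8\ge1/2$, so there are at most two rounds in expectation. Case I uses $O(m)$ draws from $\nu$ and $O((m+\ell)T)$ steps, where $\ell=O(1+\log W)$. Case II, weighted by its probability $\varepsilon$, contributes $O(m)$ draws and $O(mT)$ steps. The expected number of oracle calls is at most $2\varepsilon C_0W<1/2$.

We remove the oracle by the standard truncation argument (see [18]). Let $\mathcal A_j$ be the algorithm in which calls at recursion depth $j$ are answered by the oracle, so that $\mathcal A_1$ is the one just analyzed. By induction, $\mathcal A_j$ halts almost surely with output law $\pi$, because its top level receives independent draws from $\pi$.

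Every call uses fresh randomness. By Wald's identity, $\mathcal A_j$ makes at most $2^{-j}$ oracle calls in expectation, and its expected cost is at most $\sum_{i\ge0}2^{-i}=2$ times that of $\mathcal A_1$.

The true algorithm agrees with $\mathcal A_j$ until the first call at depth $j$, and such a call occurs with probability at most $2^{-j}$. Letting $j\to\infty$ shows that the true algorithm halts almost surely and has output law $\pi$. The cost bound follows by monotone convergence. □

## 4. Path coupling

Allowing $m>2$ makes it possible to obtain the warm start from the coupling itself. The argument is in the spirit of coupling proofs of Harnack inequalities [2].

Let $\Omega\subseteq C^V$ with $|V|=n$, where the set of colors $C$ may be continuous, and let $d$ be Hamming distance. Consider the following conditions on a reversible chain, with $r\ge1$, $0<\kappa\le1$ and $N\ge1$.

**(L) Locality.** A step changes at most $r$ coordinates, and it changes any given coordinate with probability at most $r/n$.

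**(C) Contraction.** There is a two-way coupling of one step with $E[d(X_1,Z_1)]\le(1-\kappa/n)\,d(x,z)$ for all starting pairs $(x,z)$.

**(G) Growth.** There is a Markov kernel $S$ on $\Omega$ that can be simulated and has the following property. For each measurable $A$ and integer $j\ge0$, there is a function $g\ge0$ with $\pi(g)\le N^j\pi(A)$ such that $S(x,A)\le g(z)$ whenever $d(x,z)\le j$.

For finite $C$, the last condition is mild. Suppose that $\pi(z)\le B^{d(x,z)}\pi(x)$ for all $x,z\in\Omega$. Let $S$ be the identity, and let $g$ be the indicator of the states within distance $j$ of $A$. A ball of radius $j$ has at most $(n|C|)^j$ points, so (G) holds with $N=n|C|B$. In particular, it holds with $N=n|C|$ for every uniform distribution.

THEOREM 2. *Assume* (L), (C) *and* (G), *and let a state $x_0\in\Omega$ be given. Set*
$$m=\Big\lceil1+\frac{16r^2\ln N}{\kappa}\Big\rceil,\qquad T=\Big\lceil\frac{2n}\kappa\ln(8mn)\Big\rceil.$$
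*Then $\pi$ can be sampled exactly using, in expectation, $O(mT)$ steps and $O(m)$ applications of $S$. For fixed $r$ and $\kappa$, this is $O(n\log^2n)$ steps if $N=n^{O(1)}$, and $O(n\log n)$ steps if $N=O(1)$.*

PROOF. After $T$ steps the coupling has error at most $ne^{-\kappa T/n}\le1/(8m)$. By Theorem 1, it is enough to show that $\nu=\delta_{x_0}\mathbf K^TS$ is $(m,3^m)$-warm.

Run the coupling from $X_0=x_0$ and $Z_0\sim\pi$. Put $D_t=d(X_t,Z_t)$ and $Y=D_{t+1}-D_t$, and condition on the two states at time $t$. By (L), $|Y|\le2r$. The distance can fall only through changes at coordinates where the copies disagree, so $E[Y^-]\le2rD_t/n$. Since $E[Y]\le0$, it follows that
$$E|Y|\le4rD_t/n\qquad\text{and}\qquad E[Y^2]\le8r^2D_t/n.$$

Let $\theta=\kappa/(16r^2)$. We have $e^w\le1+w+w^2$ for $|w|\le1$. So for $0\le s\le\theta$,
$$E[e^{sY}]\le1-\frac{s\kappa D_t}n+\frac{8s^2r^2D_t}n\le\exp\Big(-\frac{s\kappa D_t}{2n}\Big).$$
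Removing the conditioning gives $E[e^{sD_{t+1}}]\le E[e^{s(1-\kappa/(2n))D_t}]$. By iteration,
$$E[e^{\theta D_T}]\le\exp\big(\theta ne^{-\kappa T/(2n)}\big)\le2 .$$

Since $Z_T\sim\pi$, condition (G) and Markov's inequality give, for every $A$ and $j$,
$$\nu(A)=E[S(X_T,A)]\le P(D_T>j)+E[g(Z_T)]\le2e^{-\theta(j+1)}+N^j\pi(A).$$
If $\pi(A)=0$, let $j\to\infty$. Otherwise take $j=\lfloor\ln(1/\pi(A))/(\theta m)\rfloor$ and use $\ln N\le\theta(m-1)$. In both cases,
$$\nu(A)\le3\,\pi(A)^{1/m}.$$
Finally, for $f:\Omega\to[0,1]$, Jensen's inequality gives
$$\nu(f)=\int_0^1\nu(f>t)\,dt\le3\int_0^1\pi(f>t)^{1/m}\,dt\le3\,\pi(f)^{1/m}.\qquad\square$$

In the examples below, each chain is made lazy: with probability $1/2$ it holds. To follow a step, we first recover the random move that caused it. If the state changed, the move can be read from the change (choosing uniformly among equivalent proposals if there are several). If the state did not change, we draw moves until one leaves it unchanged. By laziness this takes at most two tries in expectation.

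## 5. Proper colorings of a graph

Let $\pi$ be uniform on the proper $k$-colorings of a graph with $n$ nodes and maximum degree $\Delta$. Condition (G) holds with $N=nk$, and a starting coloring can be found greedily. The degree may grow with $n$.

THEOREM 3. (a) *For fixed $\delta>0$ and $k\ge(2+\delta)\Delta$, an exactly uniform proper coloring can be generated in expected time $O(nk\log^2(nk))$.*

(b) *For every $k>11\Delta/6$, one can be generated in expected time $k^{O(1)}\,n\log^3n$.*

The range in (b) is that of Vigoda's approximate sampler, the benchmark against which the bounding chain is compared in [16]. The reduction of [14] reaches a slightly larger range, in time quadratic in $n$.

PROOF. (a) Use the lazy Gibbs sampler. As in [21], both copies update the same node $v$, and the two uniform laws on available colors are coupled maximally. If $d_v$ neighbors of $v$ disagree, the new colors differ with probability at most $d_v/(k-\Delta)$. Since $\sum_vd_v\le\Delta\,d(x,z)$, condition (C) holds with
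$$\kappa=\frac12\Big(1-\frac\Delta{k-\Delta}\Big)\ge\frac{\delta}{2(1+\delta)}.$$
Condition (L) holds with $r=1$, and a step can be taken or followed in expected time $O(k)$. Now apply Theorem 2.

(b) Vigoda's chain proposes a uniform node $w$ and color $c$. The corresponding cluster consists of the nodes reached from $w$ along paths that alternate between the colors $x(w)$ and $c$. These two colors are exchanged on the cluster with a probability that depends only on its size and is zero for sizes above 6. The rule also makes sense for improper colorings. We use the following facts from [25].

- The chain is symmetric on proper colorings, and each cluster is flipped with probability at most $1/(nk)$.
- For two colorings, proper or not, that differ only at $v$, there is a coupling of one step with expected distance at most $1-(k-11\Delta/6)/(nk)$. In this coupling, clusters containing neither $v$ nor a neighbor of $v$ are flipped in both copies together.

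In a proper coloring a node lies in at most $k$ clusters, so (L) holds with $r=6$. We now construct a coupling of the lazy chain that satisfies (C) with $\kappa=1/(12k)$ and can be followed quickly.

A *move* is either the lazy hold or a proposal together with its outcome. Let $R=k^{O(1)}$ bound the number of nodes in a ball of radius 7 in the graph.

First take two colorings that differ only at $v$. Proposals at distance more than 7 from $v$ behave identically in the two colorings, and we pair them identically. This leaves $k^{O(1)}$ moves, including the hold, whose probabilities can be computed locally. We couple these by a fixed optimal solution of the transportation problem for the expected distance. The hold has probability $1/2$, which is at least the total probability of all flips, so it can absorb every flip that Vigoda's coupling pairs with no change. Hence the lazy version of his coupling is feasible, and the optimum is at most $1-\kappa/n$.

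For general $x$ and $z$, give the nodes independent uniform labels in $[0,1]$. Change $x$ into $z$ one node at a time in label order, and pass the move through the successive couplings. This is path coupling [5], so (C) follows from the triangle inequality. A move can be passed in either direction, so the coupling is two-way.

It remains to bound the cost of passing a given move. Labels are generated only when needed, and processing one node takes time $k^{O(1)}$.

- While the move is a proposal, only the at most $R$ nodes near it can alter it. Given the history up to label $s$, each remaining node arrives at rate $1/(1-s)$. On average only one label exceeds $1-1/n$. So at most $R\ln n+1$ such nodes are processed in expectation.
- While the move is the hold, a given node alters it with probability at most $R/n$. By thinning, it is enough to process a random set of nodes of expected size at most $R$.

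Thus a step is followed in expected time $k^{O(1)}\log n$. In Theorem 2 we have $m=O(k\log(nk))$ and $T=O(nk\log(nk))$, and the result follows. □

## 6. The Potts model and continuous spins

Let $C$ be any standard Borel space, let $\rho_v$ be probability measures on $C$, and let
$$\pi(dx)\propto\exp\Big\{-\sum_{\{u,v\}}H_{uv}(x_u,x_v)\Big\}\prod_v\rho_v(dx_v).$$
Any pair of sites may interact. Let $A_{vu}$ be the largest change in total variation of the conditional law at $v$ that can be caused by changing $x_u$. In this section a step is a single site update, drawn either from the conditional law at the site or from a maximal coupling of two such laws given one of its coordinates.

THEOREM 4. *Fix $B<\infty$ and $\delta>0$. Suppose that for every $u$,*
$$\sum_v\sup|H_{uv}|\le B\qquad\text{and}\qquad\sum_vA_{vu}\le1-\delta .$$
*Then $\pi$ can be sampled exactly in $O(n\log n)$ expected steps. The constant depends only on $B$ and $\delta$.*

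PROOF. The lazy Gibbs sampler satisfies (L) with $r=1$. Update the same site $v$ in both copies with a maximal coupling. The new spins differ with probability at most $\sum_{u:x_u\ne z_u}A_{vu}$, and summing over $v$ gives (C) with $\kappa=\delta/2$.

Let $S$ update every site once, in a fixed order. Then $\pi S=\pi$, and the density of $S(x,\cdot)$ is a product of $n$ conditional densities. Changing $x_u$ multiplies the factor for $v$ by at most $\exp(4\sup|H_{uv}|)$. Hence
$$S(x,A)\le e^{4B\,d(x,z)}S(z,A).$$
So (G) holds with $N=e^{4B}$ and $g=N^jS(\cdot,A)$, and Theorem 2 applies. □

Consider the antiferromagnetic Potts model with weight $\gamma^{-1}<1$ for each monochromatic edge, and put $\alpha=1-\gamma^{-1}$. The weights of the $k$ colors at a node sum to at least $k-\alpha\Delta$. Recoloring a neighbor raises one weight and lowers another, each by at most $\alpha$. So $A_{vu}\le\alpha/(k-\alpha\Delta)$ for neighbors $u,v$. Theorem 4 therefore applies, with $B=\Delta\ln\gamma$, whenever $k\ge(2+\delta')\alpha\Delta$ for a fixed $\delta'>0$.

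For a continuous example, take spins on a unit sphere with $H_{uv}=-J_{uv}\,x_u\cdot x_v$. Changing $x_u$ shifts the field at $v$ by a vector $w$ with $|w|\le2|J_{uv}|$. Along the linear interpolation, the conditional law moves in total variation at speed $\frac12E|w\cdot(x_v-Ex_v)|\le|w|/2$. So $A_{vu}\le|J_{uv}|$, and it suffices that $\sum_v|J_{uv}|\le1-\delta$ for every $u$, whatever the signs and the degrees.

## 7. The hard sphere gas

Place $n$ labeled spheres of radius $\rho$ in a unit torus of fixed dimension, uniformly among the configurations with no overlap. Let $\upsilon$ be the volume of a ball of radius $2\rho$, which is the region that one center excludes to the others. Perfect samplers such as that of [15] treat the model with a random number of spheres. Here the number is prescribed.

THEOREM 5. *Fix $\delta>0$. If $3n\upsilon\le1-\delta$, then an exactly uniform configuration of $n$ hard spheres can be generated in expected time $O(n\log^2n)$.*

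In the plane, the condition allows the disks to cover any fixed fraction of the area below $1/12$. Finer couplings reach higher densities [22]. We use the simplest one because it can be followed in constant time.

PROOF. Use the lazy chain that picks a uniform sphere and a uniform point, and moves the sphere there if no overlap results. It is reversible and satisfies (L) with $r=1$. Give both copies the same proposal, and suppose that they disagree on $D$ spheres.

If the chosen sphere disagrees, both copies accept with probability at least $1-(n+D)\upsilon$. If it agrees, exactly one copy accepts with probability at most $2D\upsilon$. The expected change in distance is therefore at most
$$\frac{-D\,(1-(n+D)\upsilon)+2(n-D)D\upsilon}{2n}\le-\frac{\delta D}{2n},$$
which is (C).

Let $S$ move spheres $1,\dots,n$ in turn, each to a uniform point of the region available to it. Then $\pi S=\pi$, and $S(x,\cdot)$ has Lebesgue density
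$$s(x,y)=\prod_{i=1}^n\frac{\mathbb 1\{y_i\in U_i\}}{|U_i|}.$$
Here $U_i$ is the region not excluded by $y_1,\dots,y_{i-1},x_{i+1},\dots,x_n$, so $|U_i|\ge2/3$.

Fix a set $J$ of $j\le n$ labels and a pair $x,y$ with $s(x,y)>0$. Let $X$ have law $\pi$ conditioned to agree with $x$ outside $J$. Then $X_J$ is uniform on a set of volume at most 1. Placing its centers one at a time shows that, with probability at least $(1-2n\upsilon)^j\ge3^{-j}$, none of them is excluded by any center of $y$.

On this event all the indicators in $s(X,y)$ equal 1. Also, each volume $|U_i|$ exceeds its value for $x$ by at most $j\upsilon$. Hence
$$E[s(X,y)]\ge3^{-j}\,(1+3j\upsilon/2)^{-n}\,s(x,y)\ge(3\sqrt e)^{-j}s(x,y)\ge5^{-j}s(x,y).$$

Let $g_J(z)$ be the mean of $S(\cdot,A)$ under $\pi$ conditioned to agree with $z$ outside $J$. We have shown that $S(x,A)\le5^jg_J(z)$ whenever $x$ agrees with $z$ outside $J$. Moreover $\pi(g_J)=\pi(A)$. So $g=5^j\sum_{|J|=j}g_J$ verifies (G) with $N=5n$. For $j>n$, use the function for $j=n$.

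With the centers hashed into cells of side comparable to $\rho$, an overlap test takes constant expected time. A starting configuration, and each application of $S$, can be generated by rejection in expected time $O(n)$. Theorem 2 completes the proof. □

## 8. Both ingredients are needed

Call an algorithm *black box* if it learns about the chain only through the simulation routines, and submits or outputs only states and paths that it has received from them. The algorithm of Section 3 is black box. Part (a) below makes precise an observation of [14].

THEOREM 6. *Let $T\ge8$.*

(a) *A black box algorithm that is exact under the hypotheses of Theorem 1 with $m=1$ needs at least $(T/6)\ln W$ expected steps on some instance.*

(b) *Let $M$ be sufficiently large in terms of $T$. Consider reversible chains on $2M$ states with $|\mathbf K^T(x,y)/\pi(y)-1|\le1/8$ for all $x,y$. A black box algorithm that is exact for these chains, and is given a sampler for some $\nu\le2\pi$ but no coupling, needs $\Omega(T\log M)$ expected calls on some instance.*

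PROOF. (a) Let the chain redraw its state from $\pi$ with probability $3/T$ and otherwise stay put. Let both copies share the redraws, so that the error is at most $e^{-3}<1/8$. Take $\nu=\delta_0$. We compare the chain with the single state 0 to a two-state chain with $\pi(0)=1/W$.

Let $\sigma$ be the number of steps used on the first chain. On the second, each step from state 0 returns 0 with probability at least $1-3/T$. If only zeros are returned, the algorithm behaves as it does on the first chain and outputs 0. Hence
$$1/W\ge E\big[(1-3/T)^\sigma\big]\ge(1-3/T)^{E[\sigma]}\ge e^{-6E[\sigma]/T}.$$

(b) Split the states uniformly at random into two halves, with signs $+1$ and $-1$. The chain changes sign with probability $2/T$ and then moves to a uniform state of the resulting sign. Let $\nu$ be uniform on the positive half. Then $\pi$ is uniform, and with $\lambda=1-4/T$ we have $|\mathbf K^T(x,y)/\pi(y)-1|=\lambda^T<1/8$.

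Suppose that the number of calls $\sigma$ has mean at most $s$ for every split. We may assume that $1\le s\le M^{1/6}$, since $M^{1/6}\ge T\log M$ for large $M$. Put $Q=\lceil M^{1/3}\rceil$. An exact output has mean sign 0, so
$$E[\text{sign of output};\ \sigma\le Q]\le P(\sigma>Q)\le s/Q .\tag{4}$$

Now consider an ideal experiment in which signs pass from call to call by the same rule, but the states returned are independent, uniform and independent of the sign changes. In both experiments, a state that is not a repeat is uniform among the unseen states, whatever its sign. So the two can be coupled to agree for the first $Q$ calls, except with probability $O(Q^2/M)$.

In the ideal experiment the choices of the algorithm are independent of the sign changes. A state reached by $j$ steps from a draw from $\nu$ therefore has mean sign $\lambda^j\ge0$. Since $P(\sigma\le2s)\ge1/2$ in the real experiment, the left side of (4) is at least $\lambda^{2s}/2-O(M^{-1/3})$. Hence $\lambda^{2s}=O(M^{-1/6})$, which gives $s=\Omega(T\log M)$. □

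Together, Corollary 1 and part (b) show that being able to run a coupling can save a factor of order $\log|\Omega|$ over merely knowing a bound on the mixing time.

## 9. Extensions and open problems

Theorem 1 does not need the coupling to be memoryless. Any coupling of whole paths will do, provided its two conditional laws can be simulated. The transposition chain in [16] shows that memoryless couplings can be much slower than the chain they couple, so it would be useful to know which couplings that look ahead have this property.

Our meeting time bound is uniform over starting pairs, which restricts us to uniformly ergodic chains. Many chains used in Bayesian inference satisfy only a drift condition. Lemma 2 and the density identity in Lemma 1 do not use uniformity, but the correction would need a separate treatment of the tails.

Finally, for colorings and hard spheres Theorem 2 follows on the order of $\log n$ paths, while a constant number is enough in Theorem 4. We do not know whether this last logarithm can always be removed.

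## References

[1] Anand, K. and Jerrum, M. (2022). Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.* **51** 1280–1295.

[2] Arnaudon, M., Thalmaier, A. and Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* **130** 223–233.

[3] Asmussen, S., Glynn, P. W. and Thorisson, H. (1992). Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul.* **2** 130–157.

[4] Bhandari, S. and Chakraborty, S. (2020). Improved bounds for perfect sampling of $k$-colorings in graphs. In *Proc. 52nd STOC*.

[5] Bubley, R. and Dyer, M. (1997). Path coupling: A technique for proving rapid mixing in Markov chains. In *Proc. 38th FOCS*.

[6] Davies, E. and Tan, B. (2026). Perfect marginal sampling throughout strict tree uniqueness. arXiv:2612.19537.

[7] Ding, T., Liu, H., Yin, Y. and Zhou, C. (2025). Tight bounds for sampling $q$-colorings via coupling from the past. arXiv:2511.04982.

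[8] Dughmi, S., Hartline, J., Kleinberg, R. and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. In *Proc. 49th STOC*.

[9] Exact local sampling from coupling independence (2026). Preprint, arXiv:2612.31093.

[10] Fill, J. A. (1998). An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Probab.* **8** 131–162.

[11] Fill, J. A., Machida, M., Murdoch, D. J. and Rosenthal, J. S. (2000). Extension of Fill's perfect rejection sampling algorithm to general chains. *Random Structures Algorithms* **17** 290–316.

[12] Flegal, J. M. and Herbei, R. (2012). Exact sampling for intractable probability distributions via a Bernoulli factory. *Electron. J. Stat.* **6** 10–37.

[13] Glynn, P. W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* **51A** 377–389.

[14] Göbel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

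[15] Guo, H. and Jerrum, M. (2018). Perfect simulation of the hard disks model by partial rejection sampling. In *Proc. 45th ICALP*.

[16] Huber, M. (2004). Perfect sampling using bounding chains. *Ann. Appl. Probab.* **14** 734–753.

[17] Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* **25** 577–591.

[18] Huber, M. (2016). *Perfect Simulation*. CRC Press.

[19] Jacob, P. E., O'Leary, J. and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. Ser. B* **82** 543–600.

[20] Jain, V., Sah, A. and Sawhney, M. (2021). Perfectly sampling $k\ge(8/3+o(1))\Delta$-colorings in graphs. In *Proc. 53rd STOC*.

[21] Jerrum, M. (1995). A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. *Random Structures Algorithms* **7** 157–165.

[22] Kannan, R., Mahoney, M. W. and Montenegro, R. (2003). Rapid mixing of several Markov chains for a hard-core model. In *Proc. 14th ISAAC*.

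[23] Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* **15** 93–115.

[24] Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* **9** 223–252.

[25] Vigoda, E. (2000). Improved bounds for sampling colorings. *J. Math. Phys.* **41** 1555–1569.
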